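# Learning Minimum-Error Decision Trees with Large Domain: Conditionally Optimal Exponents for Weighted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers for decision trees (DTs) usually search for a tree of given depth $d$ that misclassifies as little of the data as possible. For $n$ examples whose features range over large domains, the best previous worst-case bound that we know of grows as $n^{d-1}$. Eiben, Ordyniak, Paesani, and Szeider (IJCAI 23) showed that large domains cost almost nothing if the tree has to be error-free. We study what they cost if the error has to be minimized.

For every fixed tree shape with at least two tests, we give an explicit exponent $\alpha$ and an algorithm that runs in time $\mathcal O(p^{2\alpha}n^{\alpha}\log n)$ on $n$ weighted examples with $p$ features. Under the Min-Weight Clique Hypothesis, the exponent of $n$ cannot be lowered. For depth $d=2,3,4,\dots$ it equals $1,\ 2,\ 2.5,\ 3,\ 4,\ 5,\ 6,\ 6.5,\ 7,\dots$ and grows as $d-\log_2 d+\mathcal O(1)$. For trees with at most $s$ tests it equals $s/2$. For unweighted examples, these exponents are optimal among combinatorial algorithms under the Combinatorial Clique Hypothesis, and every algorithm needs exponent at least $d-\lceil 2\log_2 d\rceil$ under the 3-Uniform Hyperclique Hypothesis.

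## 1 Introduction

A shallow decision tree (DT) is one of the few classifiers that a person can check in full. Since such a tree has few tests, it pays to choose them optimally. Optimizing DTs is NP-hard [Hyafil and Rivest, 1976], but exact solvers are now practical for small depths [Bertsimas and Dunn, 2017; Aglin *et al.*, 2020; Demirović *et al.*, 2022]. Numerical features remain a major obstacle, because a single feature can offer as many thresholds as there are examples. Several recent solvers are designed specifically for this case [Mazumder *et al.*, 2022; Brița *et al.*, 2025; Kiossou *et al.*, 2026].

For *error-free* trees, theory has removed the obstacle. Ordyniak and Szeider [2021] proved fixed-parameter tractability with three parameters: the solution size, the domain size, and the maximum number of features in which a positive and a negative example differ. Eiben *et al.* [2023] showed that the domain size can be dropped. They locate thresholds by nested binary searches, and their algorithm takes almost linear time once the other two parameters are fixed.

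A shallow tree rarely fits real data perfectly, however. The solvers above therefore address the following problem.

MINIMUM ERROR DECISION TREE (DTE): we are given $n$ labelled and possibly weighted examples over $p$ linearly ordered features. Among all DTs of a prescribed depth, size, or shape, we have to find one that minimizes the total weight of the misclassified examples.

Weights arise in boosting, in cost-sensitive classification, and in policy learning [Zhou *et al.*, 2023].

For depth $d$, exhaustive search solves DTE in time roughly $(pn)^d$. Two-level trees can be optimized in time near-linear in $n$ [Auer *et al.*, 1995], and using this for the last two levels gives $\mathcal O(p^dn^{d-1}\log n)$. We are not aware of a better worst-case exponent for general data. On the negative side, Gahlawat and Zehavi [2024] showed that allowing errors makes the problem W[1]-hard for the parameters of Eiben *et al.* Harviainen *et al.* [2025] showed that, under the Exponential Time Hypothesis, the exponent cannot be sublinear in the size of the tree. These results do not determine the exponent for any particular depth or size.

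In this paper, we determine it for every shape, for weighted data and under a standard hypothesis. For a test $v$ of a shape $S$, let $k(v)$ be the number of tests on the path from the root to $v$, including $v$. Let $g(v)$ be the number of tests strictly below $v$. We put

$$\alpha(S)=\max_{v}\ \min\Big\{k(v),\ \frac{k(v)+g(v)}{2}\Big\}.\tag{1}$$

Our main results concern any fixed shape $S$ with at least two tests.

- *A minimum-error DT of shape $S$ can be computed in time $\mathcal O(p^{2\alpha(S)}n^{\alpha(S)}\log n)$ (Theorem 3).*
- *For weighted examples, the exponent $\alpha(S)$ of $n$ is optimal unless the Min-Weight Clique Hypothesis fails (Theorem 8).*

The same holds if only the depth or the size is prescribed (Corollary 9). Table 1 lists the resulting exponents $\alpha_d$ for depth $d$.

| depth $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | general |
|---|---|---|---|---|---|---|---|---|---|---|
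| previous bound | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $d-1$ |
| $\alpha_d$ (this paper) | 1 | 2 | 2.5 | 3 | 4 | 5 | 6 | 6.5 | 7 | $d-\log_2d+\mathcal O(1)$ |

Table 1: Exponents of $n$ for DTE. The second row is optimal for weighted data under the Min-Weight Clique Hypothesis.

So the classical exponent is conditionally optimal at depth three, and it can be improved at every larger depth. The improvement costs a higher power of $p$. At depth five, for instance, $p^5n^4$ becomes $p^6n^3$. The hard instances for depth $d$ have only $d$ features, so the algorithm of Eiben *et al.* decides in almost linear time whether they admit an error-free tree of that depth.

The matching lower bound uses weights of polynomial magnitude. Without weights we obtain the following.

- *The exponent $\alpha(S)$ is optimal among combinatorial algorithms unless the Combinatorial Clique Hypothesis fails (Theorem 8).*
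- *Every algorithm for depth $d$ needs exponent at least $d-\lceil2\log_2d\rceil$ under the 3-Uniform Hyperclique Hypothesis, and at least $(1-o(1))d$ under the Strong Exponential Time Hypothesis (Theorem 10).*

Our methods have their roots in computational geometry. Once the features and leaf labels of a tree with $s$ tests are fixed, its error is a weighted sum of orthants in the $s$-dimensional space of thresholds. Techniques for Klee's measure problem minimize such a sum in time about $n^{s/2}$ [Overmars and Yap, 1991; Chan, 2013], and Backurs *et al.* [2016] proved a matching conditional lower bound for sums of boxes. Our result for bounded size is close to this work. For a complete tree of depth $d$, however, it only gives the exponent $(2^d-1)/2$.

Our algorithm shows that a subtree with at most as many tests as it has ancestors can be optimized *for all thresholds of these ancestors at once*, in logarithmic time per choice of thresholds. It simplifies subproblems while dividing them, in the spirit of Eppstein [1994] and Chan [2013]. Our lower bound stores vertices as digits of thresholds and repeats some digits in reverse order. This device is due to Künnemann [2022] and was developed further by Gorbachev and Künnemann [2023]. We use it to make tests in different branches interact, although no example visits both.

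## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. Feature values and weights are integers with $\mathcal O(\log n)$ bits, and arithmetic on such numbers takes constant time. Shapes are fixed, and the constants hidden by $\mathcal O(\cdot)$ may depend on them.

### 2.1 Classification Problems

A *classification instance* (CI) $E$ is a multiset of $n$ *examples* over $p$ *features*. An example $e$ has an integer value $e(f)$ for every feature $f$, a label in $\{0,1\}$, and a positive integer weight. The CI is *unweighted* if all weights are $1$. Examples with the same feature values may have different labels.

### 2.2 Decision Trees

A *shape* is an ordered rooted tree in which every inner node has two children. We call inner nodes *tests*. The *size* of a shape is its number of tests, and its *depth* is the largest number of tests on a root-to-leaf path. Unlike Eiben *et al.* [2023], we do not count leaves in either measure.

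The *level* $k(v)$ of a node $v$ is the number of nodes on the path from the root to $v$, so the root has level $1$. Two tests are *comparable* if one is a proper ancestor of the other.

A *decision tree* $T$ of shape $S$ assigns a label to every leaf, and a feature $f$ and an integer threshold $\lambda$ to every test. Such a test sends $e$ to the left if $e(f)\le\lambda$ and to the right otherwise. It may send all examples to the same side. We write $T(e)$ for the label of the leaf that $e$ reaches. The *error* $\mathit{err}(T)$ is the total weight of the examples whose label differs from $T(e)$.

For a finite set $\mathcal S$ of shapes we consider the following problem.

> MINIMUM ERROR DECISION TREE, DTE($\mathcal S$)
>
> **Input:** A CI $E$.
>
> **Question:** Find a DT of minimum error among all DTs whose shape belongs to $\mathcal S$.

If $S$ has at least two tests, then $\alpha(S)$ is a multiple of $1/2$, and the root shows that $\alpha(S)\ge1$. Our algorithm uses definition (1) through the following fact.

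**Observation 1.** *Let $K=\lfloor\alpha(S)\rfloor$. The subtree rooted at a test of level $K+1$ has at most $2\alpha(S)-K\le K+1$ tests.*

*Proof.* Such a test $v$ has $k(v)>\alpha(S)$. Hence (1) gives $(K+1+g(v))/2\le\alpha(S)$. □

Let $\alpha_d$ be the value of (1) for the complete shape of depth $d\ge2$. A test of level $k$ in this shape has $2^{d-k+1}-2$ tests below it, so

$$\alpha_d=\max_{k\in[d]}\ \min\{k,\ k/2+2^{d-k}-1\}.$$

**Observation 2.** *We have $d-\lceil\log_2d\rceil\le\alpha_d\le d-\log_2d+2$. Moreover, $\alpha_d<d-1$ for $d\ge4$.*

*Proof.* For $k=d-\lceil\log_2d\rceil$ the minimum equals $k$, which gives the lower bound. If $2^{d-k}>d/4$, then $k<d-\log_2d+2$. Otherwise the second term is at most $3d/4-1\le d-\log_2d+2$. Finally, for $k\ge d-1$ the second term is at most $(d+1)/2$, which is less than $d-1$ if $d\ge4$. □

### 2.3 Hardness Hypotheses

We use the following hypotheses. In the first three, $q$ is the number of vertices, and $\kappa$ and $\varepsilon>0$ are arbitrary constants.

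- *Min-Weight Clique Hypothesis* [Abboud *et al.*, 2014; Backurs *et al.*, 2016]. For $\kappa\ge3$, a $\kappa$-clique of minimum weight in a graph with positive integer edge weights bounded by $q^{\mathcal O(\kappa)}$ cannot be found in time $\mathcal O(q^{\kappa-\varepsilon})$.
- *Combinatorial Clique Hypothesis* [Abboud *et al.*, 2018]. For $\kappa\ge3$, no combinatorial algorithm detects a $\kappa$-clique in time $\mathcal O(q^{\kappa-\varepsilon})$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. All algorithms and reductions in this paper are combinatorial.
- *3-Uniform Hyperclique Hypothesis* [Lincoln *et al.*, 2018]. For $\kappa\ge4$, one cannot decide in time $\mathcal O(q^{\kappa-\varepsilon})$ whether a 3-uniform hypergraph has $\kappa$ vertices all of whose triples are edges.
- *Strong Exponential Time Hypothesis (SETH)* [Impagliazzo and Paturi, 2001]. For every $\varepsilon>0$ there is an $h\ge3$ such that $h$-SAT on $\nu$ variables cannot be solved in time $\mathcal O(2^{(1-\varepsilon)\nu})$.

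## 3 The Algorithm

In this section we prove the upper bound.

**Theorem 3.** *For every shape $S$ with at least two tests,* DTE($\{S\}$) *can be solved in time $\mathcal O(p^{2\alpha(S)}n^{\alpha(S)}\log n)$.*

The algorithm treats the first $K=\lfloor\alpha(S)\rfloor$ levels by ordinary dynamic programming. For each subtree below these levels, it needs the optimal error for all of the roughly $n^K$ choices of thresholds at the ancestors. We first isolate this task.

A *threshold system* consists of a set $E$ of $n$ *items*, $K\ge1$ *outer variables* $x=(x_1,\dots,x_K)$, and $G\ge1$ *inner variables* $y=(y_1,\dots,y_G)$, together with the following data.

- Every variable ranges over $\{0,\dots,n\}$ and has a *ranking*, which is a bijection $E\to[n]$. The *outcome* of an item at a variable records whether the rank of the item is at most the value of the variable.
- Every item $e$ has an integer cost $c_e(x,y)$ that depends only on its $K+G$ outcomes.
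- Every inner variable has a non-empty set of *allowed* values. A vector $y$ is allowed if all its entries are.

The *profile* of the system is the function

$$F(x)=\min_{y\text{ allowed}}\ \sum_{e\in E}c_e(x,y),\qquad x\in\{0,\dots,n\}^K.$$

**Theorem 4.** *The profile of a threshold system, together with a minimizing $y$ for every $x$, can be computed in time $\mathcal O(n^K\log n)$ if $G\le K$, and in time $\mathcal O(n^{K+1/2}\log n)$ if $G=K+1$.*

The idea is as follows. If $x$ is confined to a cube of side $t$, then only $\mathcal O(t)$ items are affected by the choice of $x$. There are $\mathcal O(t^G)$ ways in which $y$ can treat these items, and for each way we only need the best $y$ for the remaining items. Halving $t$ multiplies the number of cubes by $2^K$, but divides the amount of information per cube by $2^G$. For $G\le K$, the total amount therefore does not grow.

### 3.1 Computing Profiles

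By adding items of cost zero at the end of every ranking, we may assume that $N=n+1$ is a power of four. The new values of the inner variables are not allowed.

Let $t\le N$ be a power of two. A *cell of side $t$* is a product of $K$ intervals of the form $\{at,\dots,at+t-1\}$ in the range of $x$. An item is *active* in a cell $C$ if one of its outer outcomes is not constant on $C$. Let $A(C)$ be the set of active items. Each outer variable makes $t-1$ items active, so

$$|A(C)|\le K(t-1).$$

Moreover, $C'\subseteq C$ implies $A(C')\subseteq A(C)$.

Let $U\subseteq E$. We cut the range of each inner variable into $|U|+1$ intervals by starting a new interval at the rank of each item of $U$. A product of such intervals, one for each inner variable, is a *$U$-box*. The inner outcomes of the items of $U$ are constant on every $U$-box. If $U'\subseteq U$, then every $U$-box lies in exactly one $U'$-box.

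For a cell $C$ and a set $U\supseteq A(C)$, we define a *table* $M_{C,U}$, indexed by the $U$-boxes $Y$, by

$$M_{C,U}(Y)=\min_{y\in Y\text{ allowed}}\ \sum_{e\in E\setminus U}c_e(x,y).$$

Here $x$ is any element of $C$, and $\min\emptyset=\infty$. The choice of $x$ does not matter, because no item of the sum is active in $C$. With every finite entry we store a minimizing $y$. These vectors are carried along in all computations below.

**Lemma 5.** *Let $C'\subseteq C$ be cells, and let $A(C)\subseteq U$ and $A(C')\subseteq U'\subseteq U$. Given $M_{C,U}$ and the order of $U$ in every inner ranking, $M_{C',U'}$ can be computed in time $\mathcal O((|U|+1)^G)$.*

*Proof.* Fix $x\in C'$. The sum $\sum_{e\in U\setminus U'}c_e(x,y)$ is constant on every $U$-box $Y$. Call its value $\sigma(Y)$. By the definition of the tables,

$$M_{C',U'}(Y')=\min_{Y\subseteq Y'}\big(M_{C,U}(Y)+\sigma(Y)\big).$$

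Once $\sigma$ is known, one pass over the $U$-boxes evaluates all these minima.

To compute $\sigma$, write $c_e(x,\cdot)$ as a multilinear polynomial in the inner outcomes of $e$. It has $2^G$ terms. Each is a coefficient times $\prod_{i\in I}\mathbf 1[y_i\ge\pi_i(e)]$, where $I\subseteq[G]$ and $\pi_i$ is the ranking of $y_i$. In the $G$-dimensional array of $U$-boxes, this product is the indicator of an orthant. Start with an array of zeros, add every coefficient at the lowest corner of its orthant, and take prefix sums along each axis. The result is $\sigma$, and the time is $\mathcal O(|U|+(|U|+1)^G)$. □

The orders required by Lemma 5 are passed from $U$ to $U'$ by filtering. Algorithm 1 applies the lemma recursively.

> **Algorithm 1** Computing the profile on a cell.
>
> **Input:** a cell $C$ and the table $M_{C,A(C)}$
>
> **Output:** $F(x)$ for every $x\in C$
>
> 1. If $C=\{x\}$, output the only entry of the table as $F(x)$ and return.
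> 2. For each of the $2^K$ cells $C'\subseteq C$ of half the side, compute $M_{C',A(C')}$ by Lemma 5 and recurse on $C'$.

Line 1 is correct because $A(\{x\})=\emptyset$, so the only box is the whole range of $y$. The time spent on computing the tables of all cells of side $t$ is

$$\mathcal O\big((N/t)^K\,t^G\big).\tag{2}$$

**Lemma 6.** *If $G\le K$, then the profile can be computed in time $\mathcal O(n^K\log n)$.*

*Proof.* For the cell $C$ of side $N$ we have $A(C)=E$. Every $E$-box is a single vector $y$, and its entry in $M_{C,E}$ is $0$ if $y$ is allowed and $\infty$ otherwise. We write down this table in time $\mathcal O(N^G)$ and call Algorithm 1. By (2), each of the $\log_2N$ levels of the recursion takes time $\mathcal O(N^K)$. □

For $G=K+1$, the bound (2) becomes $\mathcal O(N^Kt)$, which we can afford only for $t\le\sqrt N$. We therefore reach the cells of side $\sqrt N$ in a different way.

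**Lemma 7.** *If $G=K+1$, then the profile can be computed in time $\mathcal O(n^{K+1/2}\log n)$.*

*Proof.* Let $t=\sqrt N$, and write $y=(y',y_G)$, where $y'$ has $K$ entries. Divide the range of $y_G$ into $t$ *blocks* of $t$ consecutive values. For a block $I$, let $W_I$ be the set of items whose outcome at $y_G$ is not constant on $I$. Then $|W_I|<t$.

*Step 1: tables that omit $W_I$.* For every block $I$, fix $y_G$ to any value in $I$, allowed or not. This leaves a system with $K$ inner variables. We denote its table for the cell $C$ and the set $A(C)\cup W_I$ by $M^I_C$. Since this table omits the items of $W_I$, it is the same for every value of $y_G$ in $I$.

We compute $M^I_C$ for all cells of side at least $t$. We start as in Lemma 6 and apply Lemma 5 with $U=A(C)\cup W_I$ and $U'=A(C')\cup W_I$. For a cell of side $\tau\ge t$ we have $|A(C)\cup W_I|=\mathcal O(\tau)$. Each level therefore takes time $\mathcal O(N^K)$ per block, and Step 1 takes time $\mathcal O(tN^K\log N)$.

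*Step 2: tables of the original system.* Fix a cell $C$ of side $t$ and some $x\in C$, and put $A=A(C)$. Subdivide the blocks by starting a new interval at the $y_G$-rank of every item of $A$. This yields at most $t+|A|=\mathcal O(t)$ *pieces*. We discard the pieces that contain no allowed value.

For a piece $J$ inside a block $I$, define

$$R_J(y')=\min_{y_G\in J\text{ allowed}}\ \sum_{e\in W_I\setminus A}c_e(x,y',y_G).$$

This is the profile of a threshold system on the fewer than $t$ items of $W_I\setminus A$, in which $y'$ supplies $K$ *outer* variables and $y_G$ is the only inner variable. To obtain that system, replace each value of a variable by the number of items of $W_I\setminus A$ whose rank is at most that value. For $y_G$, allow the images of the allowed values in $J$. By Lemma 6, we can compute $R_J$ in time $\mathcal O(t^K\log t)$, including the necessary sorting.

Now let $Y'$ be an $(A\cup W_I)$-box in the range of $y'$. We split $\sum_{e\notin A}c_e(x,y',y_G)$ into the sum over the items outside $A\cup W_I$ and the sum over $W_I\setminus A$. On $Y'\times J$, the first sum does not depend on $y_G$, and the second does not depend on $y'$. Hence

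$$\min_{y\in Y'\times J\text{ allowed}}\ \sum_{e\notin A}c_e(x,y)=M^I_C(Y')+R_J(Y'),$$

where $R_J(Y')$ is the constant value of $R_J$ on $Y'$.

The $\mathcal O(t^{K+1})$ sets $Y'\times J$ cover all allowed vectors, and each lies within a single $A$-box. Taking minima over the sets within each $A$-box therefore gives $M_{C,A}$. This takes time $\mathcal O(t^{K+1}\log t)$ for each of the $t^K$ cells of side $t$, and $\mathcal O(tN^K\log N)$ in total.

*Step 3: smaller cells.* We call Algorithm 1 on every cell of side $t$. By (2), the cells of side $\tau<t$ take time $\mathcal O(N^K\tau)$. These bounds sum to $\mathcal O(N^Kt)$. □

Lemmas 6 and 7 together prove Theorem 4.

### 3.2 From Profiles to Trees

*Proof of Theorem 3.* For every feature $f$, rank the examples by their value in $f$, breaking ties arbitrarily. Call $z\in\{0,\dots,n\}$ a *position* of $f$ if, for some threshold $\lambda$, the first $z$ examples are exactly those with $e(f)\le\lambda$. Choosing a threshold amounts to choosing a position.

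Let $\alpha=\alpha(S)$ and $K=\lfloor\alpha\rfloor$. Consider a node $v$ of level $j+1\le K+1$. A *context* for $v$ is a choice of a feature and a position for each of its $j$ proper ancestors. For every context, we compute the minimum error that the subtree at $v$ can achieve on the examples that reach $v$. We proceed from the bottom up and distinguish three cases.

*Case 1: $v$ is a test of level $K+1$.* Let $G$ be the number of tests in its subtree. We enumerate the features of the $K$ ancestors and of these $G$ tests, and the labels of the leaves below $v$. This gives $\mathcal O(p^{K+G})$ choices.

Each choice defines a threshold system whose items are the examples. The outer variables belong to the ancestors, and the inner variables belong to the tests of the subtree. Every variable is ranked by the feature of its test, and the allowed values are the positions. The cost of an example is its weight if its outcomes lead it through $v$ to a leaf with the wrong label, and zero otherwise. The values we need are the minima of these profiles over the features and labels inside the subtree.

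By Observation 1, we have $K+G\le2\alpha$. So either $G\le K$, or $G=K+1$ and $\alpha=K+1/2$. In both cases Theorem 4 bounds the total time by $\mathcal O(p^{2\alpha}n^\alpha\log n)$.

*Case 2: $v$ is a leaf.* We use the same construction with $j$ outer variables and one inner variable on which no cost depends. This takes time $\mathcal O(p^jn^j\log n)$.

*Case 3: $v$ is a test of level at most $K$.* For every context, we try all features and positions at $v$ and add the values of the two children. This takes time $\mathcal O((pn)^{j+1})$, and $j+1\le K$.

The value at the root is the minimum error. The stored minimizers yield a DT that attains it. □

The proof uses only that the cost of an example is determined by the label of its leaf. Theorem 3 therefore extends to any fixed number of classes and to arbitrary example-dependent costs.

## 4 Optimality of the Exponent

If $\alpha(S)=1$, then the exponent in Theorem 3 is optimal for a trivial reason: even finding the majority label requires reading a constant fraction of the examples. The next theorem covers all other shapes. It also allows the algorithm to choose among several shapes.

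**Theorem 8.** *Let $S$ be a shape of size $s$ and depth $d$ with $\alpha(S)>1$. Let $\mathcal S$ be a set of shapes of size at most $s$ that contains $S$, and let $\varepsilon>0$. The following hold even for CIs with $d$ features.*

1. *Under the Min-Weight Clique Hypothesis,* DTE($\mathcal S$) *with polynomially bounded weights cannot be solved in time $\mathcal O(n^{\alpha(S)-\varepsilon})$.*
2. *Under the Combinatorial Clique Hypothesis, no combinatorial algorithm solves unweighted* DTE($\mathcal S$) *in time $\mathcal O(n^{\alpha(S)-\varepsilon})$.*

**Corollary 9.** *Let $d,s\ge3$. A minimum-error DT of depth at most $d$ can be found in time $\mathcal O(p^{2\alpha_d}n^{\alpha_d}\log n)$, and one of size at most $s$ in time $\mathcal O(p^sn^{s/2}\log n)$. Both exponents of $n$ are optimal in the two senses of Theorem 8.*

*Proof.* Shapes with fewer than two tests are handled in time $\mathcal O(pn\log n)$ by sorting. To all other admissible shapes we apply Theorem 3.

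A shape of depth at most $d$ is obtained by pruning the complete shape, and pruning does not increase (1). For the lower bound, apply Theorem 8 to the complete shape.

A shape of size at most $s$ satisfies $k(v)+g(v)\le s$ for every test $v$, so its exponent is at most $s/2$. For the lower bound, apply Theorem 8 to a shape whose $s$ tests form a path. Its last test shows that its exponent is $s/2$. □

Fast matrix multiplication speeds up the detection of unweighted cliques, so the second part of Theorem 8 does not cover all algorithms. The following theorem does, with a somewhat smaller exponent.

**Theorem 10.** *Consider* DTE *for DTs of depth at most $d$, on unweighted CIs with $d$ features, and let $0<\varepsilon<1$.*

1. *Under the 3-Uniform Hyperclique Hypothesis, it cannot be solved in time $\mathcal O(n^{d-\lceil2\log_2d\rceil-\varepsilon})$ for any $d\ge8$.*
2. *Under SETH, it cannot be solved in time $\mathcal O(n^{(1-\varepsilon)d})$ for any $d$ that is sufficiently large in terms of $\varepsilon$.*

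We prove Theorem 8 in Section 5 and Theorem 10 in Section 6.

## 5 Proof of Theorem 8

The proof has two parts. Subsection 5.1 describes which functions of the thresholds can be expressed as the error of a DT. Subsection 5.2 expresses the weight of a clique as such a function. Throughout, $S$, $s$, $d$, and $\mathcal S$ are as in the theorem.

### 5.1 Encoding Functions of the Thresholds

Let $q\ge2$, let $\ell\ge1$ be a constant, and put $D=q^\ell$. An *assignment* $z$ gives every test $v$ of $S$ a number $z_v\in\{0,\dots,D-1\}$. We write $z_v[1],\dots,z_v[\ell]$ for the digits of $z_v$ in base $q$, beginning with the most significant one.

A *prefix term of width at most $b$* is a function of $z$ that depends only on the first $i$ digits of $z_u$ and the first $j$ digits of $z_v$. Here $u$ and $v$ must be comparable, and $i+j\le b$. The term is given by a table of $q^{i+j}$ non-negative integers. We permit $i=0$ or $j=0$. Since every test is comparable with some other test, this includes functions of a single $z_v$.

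**Lemma 11.** *Let $\Psi$ be a sum of constantly many prefix terms of width at most $b$, with values at most $w_{\max}$. In time $\mathcal O(q^b)$ one can construct an integer $\Gamma$ and a CI with $d$ features, $\mathcal O(q^b)$ examples, and weights $\mathcal O(w_{\max}q^b)$, for which the optimum of* DTE($\mathcal S$) *equals $\Gamma+\min_z\Psi(z)$. If $w_{\max}=1$, the CI can be made unweighted.*

*Proof.* The features are $f_1,\dots,f_d$. Number the tests of $S$ from $1$ to $s$, and give the $i$-th test $v$ the offset $o_v=i(D+1)$. The *ranges* $\{o_v,\dots,o_v+D\}$ are pairwise disjoint and do not contain $0$.

For an assignment $z$, let $T_z$ be the following DT of shape $S$. The test $v$ has feature $f_{k(v)}$ and threshold $o_v+z_v$. A leaf has label $1$ if and only if the path to it takes an odd number of steps to the right.

For $0\le a\le D$, the test $v$ sends the value $o_v+a$ to the right if and only if $z_v<a$. It sends every value up to $o_v$ to the left and every value from $o_v+D$ on to the right, whatever $z$ is. We say that a point is *directed towards $v$* at a proper ancestor $w$ of $v$ if its value in $f_{k(w)}$ is $o_w$ when $v$ is in the left subtree of $w$, and $o_w+D$ otherwise.

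Let $u$ be a proper ancestor of a test $v$. For $a,a'\in\{0,\dots,D\}$, define the point $e_{u,v}(a,a')$ as follows:

- it has value $o_u+a$ in $f_{k(u)}$ and value $o_v+a'$ in $f_{k(v)}$;
- it is directed towards $v$ at all other proper ancestors of $v$;
- it has value $0$ in every feature $f_j$ with $j>k(v)$.

**Claim 12.** *For $a_1<a_2$ and $a_1'<a_2'$ in $\{0,\dots,D\}$, and for every assignment $z$,*

$$\sum_{i,j\in\{1,2\}}(-1)^{i+j}\,T_z\big(e_{u,v}(a_i,a_j')\big)=\pm\,\mathbf 1[a_1\le z_u<a_2]\cdot\mathbf 1[a_1'\le z_v<a_2'],$$

*where the sign depends only on $u$ and $v$.*

*Proof.* Consider a test other than $u$ and $v$. The value of $e_{u,v}(a,a')$ in its feature is $0$, or a fixed end of its range, or lies in a fixed other range. So the direction taken there does not depend on $a$, $a'$, or $z$. In particular, the point reaches $u$.

Let $\rho(a)$ indicate that $u$ sends the point to the side containing $v$. Depending on that side, $\rho(a)$ is $\mathbf 1[z_u<a]$ or $1-\mathbf 1[z_u<a]$. If $\rho(a)=0$, then the resulting label does not depend on $a'$. If $\rho(a)=1$, then the point reaches $v$ and goes left at every later test, so the two directions at $v$ give different labels. Therefore

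$$T_z(e_{u,v}(a,a'))=T_z(e_{u,v}(a,0))\pm\rho(a)\,\mathbf 1[z_v<a'],$$

with a sign that depends only on $v$. Taking differences in $a'$ and then in $a$ gives the claim. □

Prescribing the first digits of $z_u$ confines $z_u$ to an interval. By Claim 12, every non-zero table entry of a prefix term can thus be represented by four points. Summing over all entries of all terms, we obtain

$$\Psi(z)=\sum_e\gamma_e\,T_z(e)\qquad\text{for all }z.$$

The sum runs over a list of $\mathcal O(q^b)$ points, and the $\gamma_e$ are integers with $1\le|\gamma_e|\le w_{\max}$.

We turn each point $e$ into an example of weight $|\gamma_e|$, with label $0$ if $\gamma_e>0$ and label $1$ otherwise. Let $\Gamma$ be the total weight of those with label $1$. Then the error of $T_z$ on these examples is $\Gamma+\Psi(z)$.

It remains to rule out all other DTs. An *anchor* is a point all of whose values lie in the set consisting of $0$ and the ends of the ranges. There are $(2s+1)^d$ anchors, which is a constant. For an anchor $e$, the label $T_z(e)$ does not depend on $z$. We add every anchor as an example with this label and with weight $H$, where $H$ is one more than the total weight of the earlier examples.

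We still have $\mathit{err}(T_z)=\Gamma+\Psi(z)$, and this is less than $H$. So every optimal DT classifies all anchors correctly.

**Claim 13.** *If a DT $T$ of size at most $s$ classifies all anchors correctly, then there is an assignment $z$ such that $T$ and $T_z$ agree on all examples.*

*Proof.* For a test $v$ of $S$, consider the two anchors that are directed towards $v$ at all its proper ancestors, have value $o_v$ or $o_v+D$ in $f_{k(v)}$, and have value $0$ in all later features. They have different labels and differ only in $f_{k(v)}$. So $T$ has a test with feature $f_{k(v)}$ and threshold $o_v+z_v$, for some $z_v\in\{0,\dots,D-1\}$.

Since the ranges are disjoint, this identifies $s$ distinct tests of $T$, and hence all of them. Thus $T$ and $T_z$ use the same pairs of feature and threshold.

Every non-zero value of an example $e$ lies in the range of some test $v$. Replace that value by $o_v$ if it is at most $o_v+z_v$, and by $o_v+D$ otherwise. This turns $e$ into an anchor $e^*$ that none of the $s$ pairs distinguishes from $e$. Hence $T(e)=T(e^*)=T_z(e^*)=T_z(e)$. □

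Every $T_z$ has a shape in $\mathcal S$, so by Claim 13 the optimum is $\Gamma+\min_z\Psi(z)$. If $w_{\max}=1$, then only the anchors have weight above $1$, and $H=\mathcal O(q^b)$. We then replace each anchor by $H$ copies of weight $1$. □

### 5.2 Encoding Cliques

Tests on a common path can interact directly through prefix terms, but tests in different branches cannot. We overcome this by letting an ancestor store a copy of the digits of a lower test. The copy occupies the least significant digits of the ancestor, in reverse order. Thus a digit that is expensive to read in one place is cheap to read in the other.

*Proof of Theorem 8.* Let $v$ attain the maximum in (1). Put $k=k(v)$ and $g=\min\{k,g(v)\}$, so that $\alpha:=\alpha(S)=(k+g)/2$. Let $u_1,\dots,u_k$ be the tests on the path from the root to $v$, and let $v_1,\dots,v_g$ be distinct tests below $v$. Every $u_i$ is comparable with each of the other chosen tests.

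Let $r$ be a large constant, and put $\ell=2r$ and $\kappa=(k+g)r=2\alpha r$. A *slot* is a pair $(w,j)$, where $w$ is a chosen test and $j\in[r]$. There are $\kappa$ slots.

Consider an edge-weighted graph with vertex set $\{0,\dots,q-1\}$. We regard $z_w[j]$ as the vertex in the slot $(w,j)$. Let $\Lambda$ be one more than $\binom\kappa2$ times the largest edge weight. Put $\omega(a,b)$ equal to the weight of $ab$ if this is an edge, and equal to $\Lambda$ otherwise. In particular, $\omega(a,a)=\Lambda$. Let $\Psi$ be the sum of the following terms.

*Copy terms.* For $i\in[g]$ and $j\in[r]$, take

$$\Lambda\cdot\mathbf 1\big[z_{v_i}[j]\ne z_{u_i}[2r+1-j]\big].$$

This is a prefix term of width at most $2r+1$.

*Edge terms.* Consider an unordered pair of distinct slots $(w,j)$ and $(w',j')$, named so that $j'\le j$.

- If $w$ and $w'$ are equal or comparable, take $\omega(z_w[j],z_{w'}[j'])$. This term has width at most $2r$.
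- Otherwise $w=v_i$ and $w'=v_{i'}$ for some $i\ne i'$. Take $\omega(z_{u_i}[2r+1-j],\,z_{w'}[j'])$. The tests $u_i$ and $w'$ are comparable, and the width is at most $(2r+1-j)+j'\le2r+1$.

Suppose that $\Psi(z)<\Lambda$. Then all copy terms vanish, so the edge terms evaluate $\omega$ on all pairs of slots. The slots therefore hold a $\kappa$-clique of weight $\Psi(z)$.

Conversely, place the vertices of any $\kappa$-clique in the slots. The digits $r+1,\dots,2r$ of the numbers $z_{u_i}$ are not slots, so we can choose them to make all copy terms vanish. Then $\Psi(z)$ is the weight of the clique.

Hence $\min_z\Psi(z)<\Lambda$ if and only if the graph has a $\kappa$-clique, and in this case it is the minimum weight of one.

Apply Lemma 11 with $b=2r+1$. The resulting CI has at least $q$ and at most $\mathcal O(q^{2r+1})$ examples, so its weights are polynomially bounded. By the proof of Claim 13, a minimizing $z$ can be read off from an optimal DT. An algorithm for DTE($\mathcal S$) with running time $\mathcal O(n^{\alpha-\varepsilon})$ would therefore find a minimum-weight $\kappa$-clique in time

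$$\mathcal O\big(q^{2r+1}+q^{(2r+1)(\alpha-\varepsilon)}\big).$$

The second exponent equals $\kappa+\alpha-(2r+1)\varepsilon$. Moreover, $\alpha\ge3/2$ gives $\kappa\ge3r$. For large $r$, both exponents are thus at most $\kappa-1$. This contradicts the Min-Weight Clique Hypothesis and proves the first statement.

For the second statement, give all edges weight $0$, so that $\Lambda=1$. All terms then take values in $\{0,1\}$, and Lemma 11 yields an unweighted CI. The graph has a $\kappa$-clique if and only if $\min_z\Psi(z)=0$. The same calculation contradicts the Combinatorial Clique Hypothesis. □

## 6 Proof of Theorem 10

We now encode constraints on $h\ge3$ values. A prefix term involves only two tests, so we gather $h-1$ of these values at a single lower test. This requires polynomially many lower tests, which fit into logarithmically many levels.

**Lemma 14.** *Let $h\ge3$ and $c=h-1$. Suppose that $S$ has a test of level $k$ with at least $\binom{ck}{c}$ tests below it. Let $r$ be a constant, $\ell=cr$, and $\kappa=k\ell\ge h$. Consider $\kappa$ variables over $\{0,\dots,q-1\}$, with one constraint, given by a table, for every set of $h$ variables. In time $\mathcal O(q^{\ell+c})$ one can construct a sum $\Psi$ of constantly many $\{0,1\}$-valued prefix terms of width at most $\ell+c$, such that $\min_z\Psi(z)=0$ if and only if the constraints are satisfiable.*

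*Proof.* Let $u_1,\dots,u_k$ be the path from the root to the given test. Index the variables by the pairs $(i,j)\in[k]\times[\ell]$, and let $z_{u_i}[j]$ be the value of the variable $(i,j)$. The *class* of this variable is $(i,j\bmod c)$, so there are $ck$ classes. For every set $P$ of $c$ classes, choose a separate test $v_P$ below $u_k$, and number the classes in $P$ from $1$ to $c$.

Suppose that $(i,j)$ belongs to the $a$-th class in $P$. Its *copy* at $v_P$ is the digit of $z_{v_P}$ with index

$$c\,(r-\lceil j/c\rceil)+a.$$

This index lies in $[\ell]$ and is at most $\ell+c-j$. Distinct variables have distinct copies at $v_P$, because the index determines both $a$ and $\lceil j/c\rceil$. For every copy we take the term that is $1$ if the copy differs from $z_{u_i}[j]$, and $0$ otherwise. Its width is at most $\ell+c$.

Now consider the constraint on $(i_1,j_1),\dots,(i_h,j_h)$, where $j_1\ge\dots\ge j_h$. Choose a set $P$ that contains the classes of the first $c$ of these variables. Their copies at $v_P$ have indices at most $\ell+c-j_h$. We take the term that reads these copies and $z_{u_{i_h}}[j_h]$, and is $1$ exactly if these values violate the constraint. Its width is again at most $\ell+c$.

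If all terms vanish, then all copies are correct and all constraints hold. Conversely, a satisfying assignment together with correct copies makes all terms vanish. □

*Proof of Theorem 10.* Let $S$ be the complete shape of depth $d$, and let $\mathcal S$ consist of all shapes of depth at most $d$. Whenever $2^{d-k+1}-2\ge\binom{ck}{c}$, Lemmas 14 and 11 reduce the constraint problem on $\kappa=k\ell$ variables to an unweighted CI with $d$ features and $\mathcal O(q^{\ell+c})$ examples.

For the first statement, take $h=3$ and $k=d-\lceil2\log_2d\rceil$. Since $d\ge8$, we have $k\ge2$. Moreover, $2^{d-k+1}-2\ge2d^2-2\ge\binom{2k}{2}$. Given a 3-uniform hypergraph on $q$ vertices, we require every three variables to form an edge. The solutions are exactly the hypercliques on $\kappa$ vertices. An algorithm with running time $\mathcal O(n^{k-\varepsilon})$ would detect one in time

$$\mathcal O\big(q^{\ell+2}+q^{(\ell+2)(k-\varepsilon)}\big),$$

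which is $\mathcal O(q^{\kappa-1})$ for large $r$. This contradicts the hypothesis.

For the second statement, use SETH to choose $h$ such that $h$-SAT cannot be solved in time $\mathcal O(2^{(1-\varepsilon/3)\nu})$. Put $k=d-\lceil c\log_2(cd)\rceil$. For all sufficiently large $d$, we have $k\ge2$ and $(1-\varepsilon)d\le(1-\varepsilon/2)k$. We also have $2^{d-k+1}-2\ge2(cd)^c-2\ge\binom{ck}{c}$.

Split the $\nu$ variables of an $h$-CNF formula into $\kappa$ groups of size $\lceil\nu/\kappa\rceil$, adding dummy variables if necessary. Regard each group as one variable with $q=2^{\lceil\nu/\kappa\rceil}$ values. For every $h$ groups, we require that all clauses whose variables lie in these groups are satisfied. Every clause is covered by some constraint.

An algorithm with running time $\mathcal O(n^{(1-\varepsilon)d})$ would then decide satisfiability in time

$$q^{(\ell+c)k(1-\varepsilon/2)}\,\nu^{\mathcal O(1)}=2^{(1+c/\ell)(1-\varepsilon/2)\nu}\,\nu^{\mathcal O(1)}.$$

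This includes the time for the reduction, because $k(1-\varepsilon/2)\ge1$. For large $r$ the bound is $\mathcal O(2^{(1-\varepsilon/3)\nu})$, which contradicts the choice of $h$. □

## 7 Conclusion

Large domains are almost free for error-free DTs, but they have a substantial price when the error is minimized. For weighted data and under the Min-Weight Clique Hypothesis, formula (1) gives this price for every fixed shape, and hence for every fixed depth and size. The upper and the lower bound meet because both compare the number of tests above a node with the number below it. A subtree that is no larger than the path above it can be optimized at almost no extra cost. Once there are as many tests below a path as on it, they can force an exhaustive search over all thresholds of the path.

For unweighted data and arbitrary algorithms, our conditional bounds place the exponent between $d-\lceil2\log_2d\rceil$ and $\alpha_d$, and we have not closed this gap. It is open, for instance, whether fast matrix multiplication yields a truly subquadratic algorithm for depth three. Our algorithm also uses large tables and a higher power of $p$ than exhaustive search. Reducing both would be a step towards using it inside exact solvers.
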